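# Proximal ADMM for Nonconvex and Nonsmooth Optimization: Exact Convergence and Smoothed Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents often have to minimize a nonconvex objective under local convex constraints and shared linear constraints. Yang, Jia, Xu, Guan and Spanos showed that a parallel proximal ADMM with a discounted dual update solves this problem up to a stationarity error set by the discount. Later methods remove the error, with iteration bounds polynomial in $1/\epsilon$. We prove that a small random perturbation of the linear cost and the right-hand side makes the discount unnecessary and the dependence on $\epsilon$ logarithmic. Suppose the perturbation has radius $\sigma$, the primal-dual dimension is $d$, and the nonconvexity is confined to $\ell$ directions. With probability $1-\eta$, the method then finds an $\epsilon$-stationary solution of the perturbed problem, from every starting point, within $(Cd/\sigma)^{O(\ell+1)}\eta^{-O(1)}\log(2/\epsilon)$ parallel sweeps. Here $C$ is explicit. An example shows that the exponent must grow linearly in $\ell$ for this method. Almost surely, the whole sequence converges linearly to an exact strict local minimizer. No error bound, polyhedrality, semialgebraicity or second derivative is assumed.

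## 1. Introduction

Distributed algorithms let many agents solve a joint problem through small local subproblems. This paper studies such an algorithm for

$$
\begin{aligned}
\min_{x=(x_i)_{i=1}^N}\quad & g(x)+\sum_{i=1}^N\big(f_i(x_i)+h_i(x_i)\big)-\langle v,x\rangle\\
\text{s.t.}\quad & \sum_{i=1}^N A_ix_i=b,\qquad x_i\in X_i,\quad i=1,\dots,N.
\end{aligned}\tag{P}
$$

Here $x\in\mathbb R^n$, $b\in\mathbb R^m$, and the sets $X_i$ are compact and convex. The functions $f_i$ and $g$ are smooth but possibly nonconvex, while the $h_i$ are convex but possibly nonsmooth. Taking $v=0$ and $h_i=0$ on $X_i$ gives the problem of Yang et al. [1], which arises in multi-zone building control.

For convex separable objectives, proximal Jacobian ADMM is known to converge [2]. Table 1 groups the nonconvex results by their assumptions.

**Table 1.** Guarantees for constrained nonconvex optimization.

| Type | Main assumptions | Method | Guarantee | Papers |
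|---|---|---|---|---|
| 1 | Smooth last block, range condition | ADMM | Stationary points | [3, 4] |
| 2 | Compact convex $X_i$ | Discounted Jacobian ADMM | Approximate stationary points | [1] |
| 3 | Slater point | ADMM; penalty method | $\tilde O(\epsilon^{-3})$; $\tilde O(\epsilon^{-5/2})$ | [6, 7]; [8] |
| 4 | Box constraints, constant rank or subtransversality | Fixed-penalty methods | $O(\epsilon^{-2})$ | [9–11] |
| 5 | Twice differentiable or generic semialgebraic data | Randomly initialized methods | Saddle avoidance | [12–14] |
| 6 | Compact convex $X_i$, perturbed $(v,b)$ | Jacobian ADMM | Explicit $O(\log(1/\epsilon))$, strict local minimizers | This paper |

Type 1 controls the multipliers through an unconstrained block, which (P) lacks. Type 2 instead multiplies the previous multiplier by $1-\tau$, a device also used in [5]. The proof of Theorem 1 in [1] shows that successive differences vanish, and that a limit $(x^*,\lambda^*)$, if it exists, yields a $\tau\rho^{-1}\|\lambda^*\|$-stationary solution.

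Type 3 reaches any accuracy with a penalty that grows with $1/\epsilon$. The best such bound we know for Jacobian ADMM is that of Maia, Monteiro and Silva [7]. Type 4 keeps the penalty fixed but needs an error bound. In this group, Lin, Yang, Chen and Ma [11] also show that ADMM can fail to converge when their condition is weakened to a Hölder version.

Type 5 concerns the quality of the limit. The results [12, 13] rely on a smooth iteration map. Davis and Drusvyatskiy [14] treat almost every linear perturbation of a semialgebraic problem, with methods that do not split the coupling constraints.

A bound of order $\log(1/\epsilon)$ cannot hold in the worst case, even with two variables [15]. We therefore use smoothed analysis [16], which has been applied to first-order methods for matrix games [17] and to unconstrained gradient descent [18]. We know of no earlier bound of this kind for (P). Our contributions are as follows.

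- We remove the discount and the error it causes. For almost every $(v,b)$, the penalty is eventually constant and the whole sequence converges linearly, almost surely to an exact strict local minimizer.
- We prove a nonasymptotic smoothed complexity bound that is linear in $\log(1/\epsilon)$. For a fixed number $\ell$ of nonconvex directions, it is polynomial in the dimension and in $1/\sigma$.
- We prove a lower bound of order $(8\sigma)^{-\ell}\log(1/\epsilon)$ for the method.

These rates concern perturbed data. We do not claim better worst-case exponents than those of Type 3.

Section 2 describes the method and Section 3 analyzes it. Section 4 gives the lower bound, and Section 5 concludes.

## 2. Proximal ADMM

### 2.1 Notations

Let $X=\prod_iX_i$, $A=(A_1,\dots,A_N)$, $f=\sum_if_i$, $F=f+g$ and $h=\sum_ih_i$. We set $h=+\infty$ outside $X$, so that $\partial h=N_X$ in the setting of [1]. We write $w=(x,\lambda)\in X\times\mathbb R^m$, $d=n+m$ and $p=(v,-b)$. The closed Euclidean ball with center $a$ and radius $s$ is $B(a,s)$. The augmented Lagrangian and the residual are

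$$
\mathbb L_\rho(w)=F(x)+h(x)-\langle v,x\rangle+\langle\lambda,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2,
$$

$$
\operatorname{res}(w)=\operatorname{dist}\big(v,\nabla F(x)+A^\top\lambda+\partial h(x)\big)+\|Ax-b\|.
$$

A pair with zero residual is called *stationary*.

After translating and rescaling, we may assume $0\in X$ and $\|A\|\le1$. After writing the constraint in an orthonormal basis of the span of $AX$, we may also assume that $AX$ has nonempty interior. These changes preserve the block structure. Define

$$
Q=\operatorname{diag}(A_1^\top A_1,\dots,A_N^\top A_N)+2I-A^\top A,\qquad |w|^2=\rho^2\,x^\top Qx+\|\lambda\|^2 .
$$

Then $I\preceq Q\preceq3I$, and $\|w\|\le|w|$ for $\rho\ge1$.

### 2.2 Algorithm

For $\xi\in\mathbb R^n$, one *sweep* $w^+=S_\xi(w)$ consists of the parallel primal updates

$$
\begin{aligned}
x_i^+=\arg\min_{y\in X_i}\Big\{&f_i(y)+h_i(y)+\langle\nabla_ig(x)+A_i^\top\lambda-v_i-\xi_i,\,y\rangle\\
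&+\tfrac\rho2\big\|A_iy+\textstyle\sum_{j\ne i}A_jx_j-b\big\|^2+\rho\|y-x_i\|^2\Big\}
\end{aligned}
$$

and the dual update $\lambda^+=\lambda+\rho(Ax^+-b)$. We write $S=S_0$ and $\omega(w)=|S(w)-w|$. The map $S$ is the iteration of [1] with $\tau=0$, $\beta=2\rho$ and $B_i=I$.

The constant $L$ below is specified in Section 3.1.

> **Algorithm 1. Proximal ADMM for (P)**
>
> **Input:** $x^0\in X$ and $\delta_0\in[0,1]$. Set $\delta_j=\delta_0/(j+1)!$ and $T=1$.
>
> 1. **Start a run.** Set $\rho=256LT^2$, $w^0=(x^0,0)$ and $k=j=0$.
> 2. **Drift test.** Let $\tilde\lambda$ be the multiplier of $S^T(w^k)$, the result of $T$ sweeps. If $\|\tilde\lambda-\lambda^k\|>T\omega(w^k)/4$, double $T$ and go to Step 1.
> 3. **Update.** If $\omega(w^k)>\delta_j$, set $w^{k+1}=S(w^k)$. Otherwise draw a fresh $\xi$ uniformly from $B(0,\delta_j)$, set $w^{k+1}=S_\xi(w^k)$, and increase $j$ by one.
> 4. Increase $k$ by one and go to Step 2.

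An iteration uses at most $T+1$ sweeps. After an unperturbed update, the test reuses earlier sweeps and needs only one new one.

Adding noise when progress is small is an idea of Jin et al. [19]. We need it only to exclude saddle points. With $\delta_0=0$ the method is deterministic.

## 3. Convergence Analysis

### 3.1 Main assumptions

- **(A1)** The functions $f$ and $g$ are continuously differentiable. Their gradients are Lipschitz on $X$ with constants $L_f$ and $L_g$.
- **(A2)** Each $X_i$ is nonempty, compact and convex. Each $h_i$ is closed and convex, has domain $X_i$, and is bounded on $X_i$.

Fix $L\ge\max\{1,L_f+L_g\}$ and an orthogonal projector $P$ of rank $\ell$ such that

$$
F(x)+\tfrac L2\|Px\|^2\ \text{ is convex on }X. \tag{1}
$$

This is no restriction, since $P=I$ always qualifies. If $g$ is convex, $\ell$ can be the total dimension of the agents with nonconvex costs.

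Fix $D\ge\max\{1,\operatorname{diam}X\}$, $G\ge1$ and $r\in(0,1]$. Let $\Omega$ be the convex set of data $p=(v,-b)$ with

$$
B(b,r)\subseteq AX,\qquad 1+\max_X\|\nabla F-v\|+\sup_Xh-\inf_Xh\le G,
$$

and put $\Lambda=2D(G+4D)/r^2$. Countably many such sets cover all data with $b\in\operatorname{int}AX$. Algorithm 1 does not use $P$, $D$, $G$ or $r$. Propositions 1–4 concern data $p\in\Omega$.

### 3.2 Main results

We first build a Lyapunov function, then use it to count the iterations at each level of accuracy. The count depends on a covering number, which we finally bound for random data.

The first proposition collects properties of one sweep. Parts (a) and (d) adapt Propositions 1 and 2 of [1]. Part (c) rests on a standard Slater estimate; see [6].

**Proposition 1.** Let $\gamma=L/\rho\le1/256$, $\|\xi\|\le1$ and $w^+=S_\xi(w)$.

(a) For any $\tilde w$ and $\tilde\xi$, put $a=w-\tilde w$ and $a^+=w^+-S_{\tilde\xi}(\tilde w)$. Then $|a^+|\le(1+2\gamma)|a|+2\|\xi-\tilde\xi\|$. If $\xi=\tilde\xi$, then also
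$$|a^+|^2+|a^+-a|^2\le|a|^2+2\gamma\max\{|a|,|a^+|\}^2.$$

(b) $\operatorname{res}(w^+)\le3|w^+-w|+\|\xi\|$.

(c) If $\|\lambda\|\le\rho\Lambda r/2$, then $\|\lambda^+\|\le\rho\Lambda r/2$ and $\|\lambda^+\|\le\Lambda(1+|w^+-w|)$.

(d) If $\xi=0$, then $\rho\big(\mathbb L_\rho(w^+)-\mathbb L_\rho(w)\big)\le-(1-\gamma/2)|w^+-w|^2+2\|\lambda^+-\lambda\|^2$.

(e) Any two pairs $w,\tilde w$ with residuals at most $s$ satisfy
$$|\mathbb L_0(w)-\mathbb L_0(\tilde w)|\le2s\|w-\tilde w\|+\tfrac L2\|w-\tilde w\|^2.$$

**Proof of Prop. 1.** See Appendix A.

Since $\lambda^0=0$, part (c) applies to every pair computed by Algorithm 1. The following quantity takes the place of an error bound.

**Definition 1 (Covering number).** For $s>0$, let
$$Z(s)=\{w:\operatorname{res}(w)\le s,\ \|\lambda\|\le\Lambda(1+s)\}.$$
Let $\kappa=\kappa(p)$ be the least positive integer such that, for every $s>0$, the set $Z(s)$ can be covered by $\kappa$ sets of diameter at most $\kappa s$. If there is no such integer, let $\kappa=\infty$.

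As in [1, 11], we obtain a Lyapunov function by adding correction terms to the augmented Lagrangian. Ours uses the next $T$ steps:

$$
V(w)=\mathbb L_\rho(w)+\frac{4T}\rho\sum_{i=0}^{T-1}\omega(S^i(w))^2 .
$$

**Proposition 2.** Let $\rho=256LT^2$.

(a) $0\le V(w)-\mathbb L_\rho(w)\le\omega(w)^2/16$.

(b) If $w$ passes the drift test, then $V(S(w))\le V(w)-\omega(w)^2/(2\rho)$.

(c) Let $\|\lambda\|\le\rho\Lambda r/2$. Then $w$ passes the test if $T\ge32\kappa^2$. It also passes if $T\ge32\Lambda$ and $\omega(w)\ge16\Lambda/T$.

**Proof of Prop. 2.** Write $w_i=S^i(w)$, with multiplier $\lambda_i$, and put $\Delta_i=w_{i+1}-w_i$ and $\omega_i=|\Delta_i|$. By Prop. 1(a), $\omega_i\le(1+2\gamma)^i\omega_0\le2\omega_0$ for $i\le T$. This gives (a).

(b) Summing the second inequality of Prop. 1(a) gives

$$
\sum_{i<T}|\Delta_{i+1}-\Delta_i|^2\le\omega_0^2-\omega_T^2+8\gamma T\omega_0^2=:\Sigma .
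$$

Hence $|\Delta_i-\Delta_0|\le\sqrt{T\Sigma}$ for $i<T$. Since $T\Delta_0=w_T-w_0-\sum_{i<T}(\Delta_i-\Delta_0)$, the test implies $\|\lambda_1-\lambda_0\|\le\omega_0/4+\sqrt{T\Sigma}$. Using $\gamma T^2=1/256$, we obtain

$$
\|\lambda_1-\lambda_0\|^2\le\tfrac3{16}\omega_0^2+2T(\omega_0^2-\omega_T^2).
$$

Prop. 1(d) now gives $\rho(\mathbb L_\rho(w_1)-\mathbb L_\rho(w_0))\le-\omega_0^2/2+4T(\omega_0^2-\omega_T^2)$, which is (b).

(c) We may assume $\omega_0>0$. By Prop. 1(b,c), the points $w_1,\dots,w_T$ lie in $Z(6\omega_0)$. Cover this set as in Definition 1.

Starting at $w_1$, jump to the last point of the sequence in the same covering set, take one step, and repeat. No set is used twice. Each jump has length at most $6\kappa\omega_0$, and each step has length at most $2\omega_0$. Therefore

$$
\|w_T-w_0\|\le\omega_0+6\kappa^2\omega_0+2(\kappa-1)\omega_0\le8\kappa^2\omega_0,
$$

which proves the first claim. For the second, Prop. 1(c) gives

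$$
\|\lambda_T-\lambda_0\|\le\omega_0+\|\lambda_1\|+\|\lambda_T\|\le2\Lambda+4\Lambda\omega_0\le T\omega_0/4.\qquad\square
$$

Within a run, let $\delta^k$ be the threshold in force at iteration $k$, and put

$$
t_k=\max\{\omega(w^k),\delta^k\},\qquad \mathcal E_k=V(w^k)+64L(\delta^k)^2 .
$$

**Proposition 3.** Every completed iteration satisfies $\operatorname{res}(w^{k+1})\le10t_k$, $|w^{k+1}-w^k|\le3t_k$, and

$$
\mathcal E_{k+1}\le\mathcal E_k-\frac{t_k^2}{2\rho},\qquad 0\le\mathcal E_{k+1}-\mathbb L_0(w^{k+1})\le67Lt_k^2. \tag{2}
$$

For each $s>0$, at most $2600L\rho\kappa^3$ completed iterations of a run have $s<t_k\le2s$.

**Proof of Prop. 3.** Prop. 1(a) gives $|w^{k+1}-S(w^k)|\le2t_k$. Hence $|w^{k+1}-w^k|\le3t_k$ and

$$\omega(w^{k+1})\le(1+2\gamma)t_k+2(2+2\gamma)t_k\le6t_k.$$

By Prop. 1(b,c), $\operatorname{res}(w^{k+1})\le10t_k$ and $\|\lambda^{k+1}\|\le\Lambda(1+3t_k)$. The penalty term at $w^{k+1}$ equals $\|\lambda^{k+1}-\lambda^k\|^2/(2\rho)$. So Prop. 2(a) gives

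$$0\le V(w^{k+1})-\mathbb L_0(w^{k+1})\le3t_k^2,$$

and the second part of (2) follows.

For an unperturbed update, the first part of (2) is Prop. 2(b). For a perturbed update, $t_k=\delta^k$, and Prop. 1(e) gives

$$
V(w^{k+1})\le\mathbb L_0(S(w^k))+(43+2L)t_k^2\le V(w^k)+45Lt_k^2 .
$$

The threshold is at least halved, so the second term of $\mathcal E_k$ falls by at least $48Lt_k^2$. This proves (2).

If $s<t_k\le2s$, then $w^{k+1}\in Z(20s)$. Suppose that $q$ such indices $k_1<\dots<k_q$ give points in one covering set of $Z(20s)$. By (2) and Prop. 1(e),

$$
(q-1)\frac{s^2}{2\rho}\le\mathcal E_{k_1+1}-\mathcal E_{k_q+1}\le(268L+800\kappa+200L\kappa^2)s^2 .
$$

Thus $q\le2600L\rho\kappa^2$ for each of the $\kappa$ sets. $\square$

The next proposition is the central estimate. It controls all scales at once, and its exponent depends on $\ell$ rather than on $d$.

**Proposition 4.** Let $p$ be uniform on a ball $B(\bar p,\sigma)\subseteq\Omega$ with $0<\sigma\le1$, and put
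$$H=180L^2\Lambda d/\sigma.$$
For every $\eta\in(0,1)$, we have $\kappa(p)\le(H^{\ell+5}/\eta)^3$ with probability at least $1-\eta$.

**Proof of Prop. 4.** See Appendix B.

Call a feasible point $x^*$ a *strong local minimizer* if, for some $c>0$, the objective at every nearby feasible $x$ exceeds its value at $x^*$ by at least $c\|x-x^*\|^2$.

**Proposition 5.** For almost every $p$, every stationary pair $w^*=(x^*,\lambda^*)$ has the following properties.

(a) There is $C$ such that $\|w-w^*\|\le C\operatorname{res}(w)$ for all $w$ near $w^*$.

(b) Suppose $x^*$ is not a strong local minimizer. Fix $T$, $x^0$ and $\delta_0>0$, and omit Step 2 of Algorithm 1. Then the event $w^k\to w^*$ has probability zero.

**Proof of Prop. 5.** See Appendix C.

We measure accuracy as in [1].

**Definition 2 (Approximate stationary solution).** A pair $w$ is *$\epsilon$-stationary* if $\operatorname{res}(w)\le\epsilon$.

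**Theorem 1.** Assume (A1) and (A2). There is an absolute constant $c$ such that Algorithm 1 has the following properties. Parts (a)–(c) hold simultaneously for all starting points and all outcomes of the noise.

(a) For every $v$ and every $b\in\operatorname{int}AX$, it computes pairs of arbitrarily small residual.

(b) If $p\in\Omega$ and $\kappa(p)<\infty$, then $T<64\kappa^2$ throughout, and the last run converges to a stationary pair. For every $\epsilon\in(0,1]$, at most
$$cL^2\kappa^7\log(2LD\kappa/\epsilon)$$
iterations, over all runs, produce a pair that is not $\epsilon$-stationary.

(c) Let $p$ be drawn as in Prop. 4. With probability at least $1-\eta$, for every $\epsilon\in(0,1]$, it finds an $\epsilon$-stationary pair within
$$
\big(H^{\ell+1}/\eta\big)^{c}\,\log(2/\epsilon)\quad\text{sweeps.}
$$

(d) For almost every $(v,b)\in\mathbb R^n\times AX$ and every $x^0$, the last run converges R-linearly to a stationary pair $(x^*,\lambda^*)$. If $\delta_0>0$, then $x^*$ is a strong local minimizer of (P) with probability one.

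**Proof of Theorem 1.** (a) Choose $G$ and $r$ so that $p\in\Omega$. If there are infinitely many restarts, Prop. 2(c) shows that the pairs failing the test eventually satisfy $\operatorname{res}(S(w))\le3\omega(w)<48\Lambda/T$, which tends to zero.

Otherwise there is a last run. Its multipliers are bounded by Prop. 1(c), so $\mathcal E_k$ is bounded below. Then (2) gives $t_k\to0$, and the residuals tend to zero.

(b) By Prop. 2(c), $T$ is doubled only while $T<32\kappa^2$. In any run, $t_k\le2\rho D$. Apply Prop. 3 to the dyadic intervals between $\epsilon/10$ and $2\rho D$. The run has at most

$$2600L\rho\kappa^3\,\lceil\log_2(20\rho D/\epsilon)\rceil$$

iterations with residual above $\epsilon$. The penalties form a geometric sequence bounded by $2^{20}L\kappa^4$, so summing over the runs gives the stated count.

Summing Prop. 3 over all dyadic intervals also gives $\sum_kt_k<\infty$. The last run therefore has finite length and converges. Its limit is stationary because $\partial h$ has closed graph.

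(c) Each iteration or failed test costs at most $64\kappa^2$ sweeps. Combine (b) with Prop. 4, using $L,D\le H$.

(d) The interior of $\Omega$ is a countable union of balls, and the convex sets $\Omega$ and $AX$ have null boundaries. By Prop. 4 and part (b), for almost every $(v,b)$ the last run converges to a stationary pair $w^*$.

By (2) and Prop. 1(e), $e_k=\mathcal E_k-\mathbb L_0(w^*)$ decreases to zero. Prop. 5(a) gives $\|w^{k+1}-w^*\|=O(t_k)$. Using (2) and Prop. 1(e) again, there is $C'$ such that, for large $k$,

$$
e_{k+1}\le C't_k^2\le2\rho C'(e_k-e_{k+1}).
$$

So $e_k$ decays geometrically. Since $t_k^2\le2\rho e_k$, so do $t_k$ and $\|w^k-w^*\|$.

Finally, the stationary pairs are isolated by Prop. 5(a), hence countable. Apply Prop. 5(b) to each of them and to each possible final value of $T$. $\square$

The conclusion of [1] is approximate stationarity for a given instance. Theorem 1 recovers it with full convergence and a rate, and it needs neither a Slater point nor a feasible start.

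**Corollary 1.** Consider any feasible instance of (P), with data $(v^\circ,b^\circ)$, and let $\epsilon\in(0,1]$. Choose any ball $B(b_c,r_0)\subseteq AX$ with $0<r_0\le1$, and put $\theta=\epsilon/(2D)$ and $\sigma=\theta r_0/2$. Draw $(v,b)$ uniformly from the ball of radius $\sigma$ about $(v^\circ,(1-\theta)b^\circ+\theta b_c)$, and run Algorithm 1 on these data with $\delta_0>0$.

Almost surely, the iterates converge R-linearly to an $\epsilon$-stationary pair of the original instance. Its primal part is a strong local minimizer of the drawn instance.

**Proof of Corollary 1.** By convexity, every drawn $b$ lies in $AX$, so Theorem 1(d) applies. The residuals of the two instances differ by at most $\|v-v^\circ\|+\|b-b^\circ\|\le\theta D+\sqrt2\sigma\le\epsilon$. $\square$

## 4. An Analytical Example

We now show that neither the exponent $O(\ell+1)$ nor the factor $\log(1/\epsilon)$ in Theorem 1(c) can be improved in order. That theorem covers all starting points at once, so the starting point below may depend on the data.

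**Theorem 2.** Let $\ell\ge1$ and $0<\sigma\le1/8$. There is an instance satisfying (1) with rank $\ell$, and with $d=\ell+2$, $L=O(1)$, $D,G=O(\sqrt\ell)$ and $r=1/2$, for which the following holds. For every $p\in B(0,\sigma)$, there is a starting point from which Algorithm 1 with $\delta_0=0$ needs at least
$$\tfrac12(8\sigma)^{-\ell}\ln(1/\epsilon)$$
sweeps to find an $\epsilon$-stationary pair, for all sufficiently small $\epsilon$.

**Proof of Theorem 2.** Fix smooth functions $\psi,\chi:\mathbb R\to\mathbb R$ such that $\psi(u)$ and $\chi(u)-u$ are 1-periodic, and

$$
\psi(u)=\tfrac12\big(u-i-\tfrac12\big)^2,\qquad\chi(u)=i\qquad\text{if }\big|u-i-\tfrac12\big|\le\tfrac14,\ i\in\mathbb Z .
$$

Let $J=\lfloor1/(4\sigma)\rfloor$ and $a=4\sigma J^{1-\ell}$. The agents own the scalars $y_1,\dots,y_{\ell-1}\in[0,1]$ and $t,z\in[-1,1]$. The constraint is $z=b$. Take $f=0$, $h=0$ on $X$, and

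$$
g=\sum_{j<\ell}J^{-2}\psi(Jy_j)+t\Big(-\sigma+2\sigma\sum_{j<\ell}J^{-j}\chi(Jy_j)\Big)+\frac a2t^2 .
$$

Since $\sigma J\le1/4$ and $J\ge2$, the Hessian is bounded on $X$ by an absolute constant. The function depends on only $\ell$ variables, so (1) holds with rank $\ell$.

Given $p$, choose digits $i_j\in\{0,\dots,J-1\}$ with

$$0\le\frac{v_t+\sigma}{2\sigma}-\sum_{j<\ell}i_jJ^{-j}\le J^{1-\ell}.$$

Start from $y_j=(i_j+\frac12)/J+v_{y_j}$, $t=-1/2$ and $z=0$. Then $\partial g/\partial y_j=v_{y_j}$ for every $t$, so the $y_j$ never move. Moreover, $\partial g/\partial t-v_t=a(t-t^*)$ for some $t^*\in[0,1/2]$.

Each sweep multiplies $t-t^*$ by $1-a/(2\rho)\ge e^{-a}$, and a restart resets $t$. A pair computed within $k$ sweeps thus has residual at least $(a/2)e^{-ak}$. For $\epsilon\le a^2/4$, reaching residual $\epsilon$ requires $k\ge(2a)^{-1}\ln(1/\epsilon)$. Finally, $1/a\ge(8\sigma)^{-\ell}$. $\square$

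## 5. Conclusion and Future Work

Under the assumptions of [1], randomly perturbed data allow proximal Jacobian ADMM to run without a discount. The method then converges to exact local minimizers. Its smoothed complexity is logarithmic in the accuracy, and polynomial in the dimension when the number of nonconvex directions is fixed.

We have not optimized the constants or the exponent $c$, and we report no numerical experiments. Theorem 2 concerns this method with a data-dependent starting point. It remains open whether another method, or a starting point chosen before the perturbation, can avoid the exponential dependence on $\ell$.

## References

1. Y. Yang, Q.-S. Jia, Z. Xu, X. Guan, C. J. Spanos. Proximal ADMM for nonconvex and nonsmooth optimization. arXiv:2205.01951.
2. W. Deng, M.-J. Lai, Z. Peng, W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. *J. Sci. Comput.*, 2017.
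3. M. Hong, Z.-Q. Luo, M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 2016.
4. Y. Wang, W. Yin, J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.*, 2019.
5. D. Hajinezhad, M. Hong. Perturbed proximal primal-dual algorithm for nonconvex nonsmooth optimization. *Math. Program.*, 2019.
6. W. Kong, R. D. C. Monteiro. Global complexity bound of a proximal ADMM for linearly constrained nonseparable nonconvex composite programming. arXiv:2110.12502.
7. L. F. Maia, R. D. C. Monteiro, G. N. Silva. A parallel adaptive proximal ADMM for linearly constrained separable composite optimization problems. arXiv:2611.00570.
8. Q. Lin, R. Ma, Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Comput. Optim. Appl.*, 2022.
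9. J. Zhang, Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. arXiv:1812.10229.
10. J. Zhang, W. Pu, Z.-Q. Luo. On the iteration complexity of smoothed proximal ALM for nonconvex optimization problem with convex constraints. arXiv:2207.06304.
11. H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.
12. M. Hong, M. Razaviyayn, J. D. Lee. Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks. *ICML*, 2018.
13. S. Li, Z. Zhu, Q. Li. Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization. arXiv:2606.28307.
14. D. Davis, D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. arXiv:1912.07146.
15. S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
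16. D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
17. I. Anagnostides, T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. *NeurIPS*, 2024.
18. D. Cortild, C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.
19. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. arXiv:1703.00887.
20. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
21. G. Alberti, L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*, 1999.
22. D. Drusvyatskiy, A. S. Lewis. Generic nondegeneracy in convex optimization. arXiv:1005.1082.
23. H. Federer. *Geometric Measure Theory*. Springer, 1969.

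## Appendix A. Proof of Proposition 1

The subproblems are strongly convex. Together with the dual update, a sweep is therefore characterized by

$$
v+\xi-\nabla f(x^+)-\nabla g(x)-A^\top\lambda^+-\rho Q(x^+-x)\in\partial h(x^+). \tag{3}
$$

In particular, stationary pairs are fixed points of $S$.

(a) Write $a=(a_x,a_\lambda)$. Apply monotonicity of $\partial h$ to (3) for the two sweeps, and use $\rho Aa_x^+=a_\lambda^+-a_\lambda$. In the inner product $\langle\cdot,\cdot\rangle_\rho$ associated with $|\cdot|$, this gives

$$
\langle a^+-a,a^+\rangle_\rho\le|a^+|\Big(\|\xi-\tilde\xi\|+\frac{L_f|a^+|+L_g|a|}\rho\Big).
$$

The first claim follows from Cauchy–Schwarz. The second follows from $2\langle a^+-a,a^+\rangle_\rho=|a^+|^2+|a^+-a|^2-|a|^2$.

(b) By (3), the vector $e=\xi-\rho Q(x^+-x)+\nabla g(x^+)-\nabla g(x)$ lies in $\nabla F(x^+)-v+A^\top\lambda^++\partial h(x^+)$. It satisfies

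$$
\|e-\xi\|\le\min\{2|w^+-w|,\ 4\rho D\}. \tag{4}
$$

Also $\|Ax^+-b\|\le|w^+-w|/\rho$, which gives (b).

(c) Consider any pair $w$ with $\lambda\ne0$ and any $e\in\nabla F(x)-v+A^\top\lambda+\partial h(x)$. Choose $\hat x\in X$ with $A\hat x=b-r\lambda/\|\lambda\|$. The subgradient inequality for $h$ between $x$ and $\hat x$ gives

$$
r\|\lambda\|+\langle\lambda,Ax-b\rangle\le D(G-1+\|e\|). \tag{5}
$$

This is also true for $\lambda=0$. We apply (5) at $w^+$ and use (4).

If $\|\lambda^+\|>\|\lambda\|$, then $\langle\lambda^+,Ax^+-b\rangle\ge0$, so $\|\lambda^+\|\le D(G+4\rho D)/r\le\rho\Lambda r/2$. This proves the first bound.

If $\|Ax^+-b\|\le r/2$, then (5) gives $\|\lambda^+\|\le2D(G+2|w^+-w|)/r$. Otherwise $|w^+-w|\ge\rho r/2$, and the first bound gives $\|\lambda^+\|\le\Lambda|w^+-w|$. The second bound follows in both cases.

(d) Put $u=x^+-x$. Use the descent inequality for $f$ with the gradient at $x^+$, and for $g$ with the gradient at $x$. Use convexity at $x^+$ for the remaining terms. With (3), this gives

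$$
\mathbb L_\rho(x^+,\lambda)-\mathbb L_\rho(x,\lambda)\le-\rho\,u^\top Qu+\tfrac L2\|u\|^2 .
$$

The dual update adds $\|\lambda^+-\lambda\|^2/\rho$. Multiplying the sum by $\rho$ gives (d).

(e) Since $\operatorname{res}(w)\le s$,
$$\mathbb L_0(\tilde x,\lambda)\ge\mathbb L_0(w)-s\|\tilde x-x\|-\tfrac L2\|\tilde x-x\|^2.$$
Replacing $\lambda$ by $\tilde\lambda$ changes the left side by at most $s\|\tilde\lambda-\lambda\|$. Exchanging the two pairs gives the opposite inequality. $\square$

## Appendix B. Proof of Proposition 4

We first control errors confined to $\ell+2$ coordinates, and then pass to arbitrary errors by monotonicity. Step 1 combines Minty's parametrization [20, 21] with the covering argument behind the Hardy–Littlewood maximal inequality.

Extend $P$ by zero on the multipliers. Let
$$K(w)=\big(\nabla F(x)+\partial h(x)+A^\top\lambda\big)\times\{-Ax\}.$$
This map has closed graph. If $\operatorname{res}(w)\le s$, then $p+e\in K(w)$ for some $e$ with $\|e\|\le s$. By (1),

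$$
\langle p'-p'',w'-w''\rangle\ge-L\|P(w'-w'')\|^2\qquad\text{for }p'\in K(w'),\ p''\in K(w''). \tag{6}
$$

Put $R=2L\Lambda$, so that $H=90LRd/\sigma$. Choose an orthonormal basis $u_1,\dots,u_d$ whose first $\ell$ vectors span the range of $P$. For an index set $\mathcal I=\{1,\dots,\ell\}\cup\{i,j\}$, let $P_{\mathcal I}$ be the projector onto the corresponding basis vectors, and define

$$
Y_{\mathcal I}(s)=\{P_{\mathcal I}w:\ \|w\|\le R,\ p+e\in K(w)\text{ for some }e=P_{\mathcal I}e\text{ with }\|e\|\le s\}.
$$

Let $M_{\mathcal I}(p)$ be the supremum, over $s>0$, of the sizes of subsets of $Y_{\mathcal I}(s)$ with pairwise distances greater than $s$. Put $M=\max\{1,\max_{\mathcal I}M_{\mathcal I}\}$. When $M$ is finite, every $Y_{\mathcal I}(s)$ is covered by $M$ balls of radius $s$.

**Step 1: $M\le2d^2H^{\ell+2}/\eta$ with probability at least $1-\eta$.**

Fix $\mathcal I$, put $\nu=|\mathcal I|$, and fix the coordinates of $p$ outside $\mathcal I$. To each $(w,p')$ with $p'\in K(w)$ and $(I-P_{\mathcal I})(p'-p)=0$, associate the point $\zeta=P_{\mathcal I}(p'+2Lw)$.

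For differences of two such pairs, (6) gives $\langle\Delta\zeta,P_{\mathcal I}\Delta w\rangle\ge L\|P_{\mathcal I}\Delta w\|^2$. Therefore

$$
\|P_{\mathcal I}\Delta w\|\le\|\Delta\zeta\|,\qquad\|\Delta p'\|=\|\Delta\zeta-2LP_{\mathcal I}\Delta w\|\le\|\Delta\zeta\| .
$$

So $\zeta\mapsto P_{\mathcal I}p'$ is well defined and 1-Lipschitz. By Kirszbraun's theorem [23], it extends to a 1-Lipschitz map $\varphi:\mathbb R^\nu\to\mathbb R^\nu$. Define the finite measure

$$\mu(\cdot)=\operatorname{vol}\big(\varphi^{-1}(\cdot)\cap B(P_{\mathcal I}\bar p,6LR)\big).$$

Suppose $p\in B(\bar p,\sigma)$ and $M_{\mathcal I}(p)>t\ge1$. Then, for some $s<2R$, there are more than $t$ points $\zeta$ with pairwise distances greater than $s$ and with $\|\varphi(\zeta)-P_{\mathcal I}p\|\le s$. The balls of radius $s/2$ about them are disjoint. They lie within distance $\sigma+2LR+3s/2\le6LR$ of $P_{\mathcal I}\bar p$, and $\varphi$ maps them into $B'=B(P_{\mathcal I}p,3s/2)$. Hence

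$$\mu(B')\ge t\,3^{-\nu}\operatorname{vol}(B').$$

By Vitali's covering lemma, the balls $B'$ have a disjoint subfamily whose fivefold enlargements cover all these points $P_{\mathcal I}p$. The set of these points thus has volume at most $c_\nu(90LR)^\nu/t$, where $c_\nu$ is the volume of the unit ball in $\mathbb R^\nu$.

The set $\{p:M_{\mathcal I}(p)>t\}$ is a projection of a countable union of compact sets. It is therefore measurable, and we may integrate over the other coordinates. The unit ball of $\mathbb R^d$ contains a product of balls of radii $d^{-1/2}$ and $(1-1/d)^{1/2}$, so $c_d\ge\frac12d^{-\nu/2}c_\nu c_{d-\nu}$. Consequently

$$
\Pr(M_{\mathcal I}>t)\le\frac{c_\nu(90LR)^\nu\,c_{d-\nu}\sigma^{d-\nu}}{t\,c_d\,\sigma^d}\le\frac{2H^{\ell+2}}t .
$$

A union bound over at most $d^2$ index sets completes Step 1.

For the remaining steps, fix $p$ with $M<\infty$ and let $\Psi=(K+2LP)^{-1}$. By (6),

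$$
\langle q'-q'',w'-w''\rangle\ge L\|P(w'-w'')\|^2\qquad\text{for }w'\in\Psi(q'),\ w''\in\Psi(q''). \tag{7}
$$

**Step 2: a sensitivity bound.**

Let $p+e\in K(w)$ with $\|e\|\le s$ and $0<s\le r/(4\sqrt d)$. Put $q=p+2LPw$, so that $w\in\Psi(q+e)$. We claim that, for every $\mathcal I$,

$$
\operatorname{diam}\Psi(B(q,s))\le1728Ld^2M^2s,\qquad\operatorname{dist}\big(Pw,PY_{\mathcal I}(s_2)\big)\le s_2, \tag{8}
$$

where $s_2=124LdMs$.

For $q'\in B(q,r/2)$, the set $\Psi(q')$ is the primal-dual solution set of a convex program over $X$ whose right-hand side lies in $\operatorname{int}AX$. A minimizer exists by compactness. A multiplier exists because the convex value function is finite near that right-hand side. So $\Psi(q')$ is nonempty and convex.

Each $w'\in\Psi(q')$ satisfies

$$
p+(q'-q)+2LP(w-w')\in K(w'). \tag{9}
$$

Hence (5) gives $\|\lambda'\|\le2D(G+2LD)/r$, and so $\|w'\|\le R$. Being bounded with closed graph, $\Psi$ is upper semicontinuous on $B(q,r/2)$. Its values are nonempty and connected, so it maps segments onto connected sets.

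Put $\varrho=2\sqrt d\,s\le r/2$ and pick $w_0\in\Psi(q)$. Define

$$
a=\sup\{\|w'-w_0\|:\ w'\in\Psi(q+\theta u_i),\ |\theta|\le\varrho,\ 1\le i\le d\}\le2R.
$$

We first show that $a$ controls the whole ball. Let $w''\in\Psi(q+e'')$ with $\|e''\|\le s$. Choose $u=\pm u_i$ with $\langle w''-w_0,u\rangle\ge\|w''-w_0\|/\sqrt d$, and take $w'\in\Psi(q+\varrho u)$. By (7),

$$
s\|w''-w_0\|\le\langle w''-w_0,\varrho u-e''\rangle\le\langle w'-w_0,\varrho u-e''\rangle\le a(\varrho+s).
$$

Thus

$$
\|w''-w_0\|\le3\sqrt d\,a. \tag{10}
$$

Next we bound $a$ in terms of $\sqrt a$. By (7) and (10), $L\|P(w-w_0)\|^2\le\frac32a\varrho$. For $w'\in\Psi(q+\theta u_i)$ with $|\theta|\le\varrho$, (7) gives $L\|P(w'-w_0)\|^2\le a\varrho$. For such $w'$, the perturbation of $p$ in (9) has norm at most

$$s_1=\varrho+5\sqrt{La\varrho},$$

and it lies in the span of $u_1,\dots,u_\ell,u_i$. Therefore $P_{\mathcal I}w'\in Y_{\mathcal I}(s_1)$ for $\mathcal I=\{1,\dots,\ell\}\cup\{i,j\}$ and every $j$.

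For fixed $i$, the points $w'$ form a connected set containing $w_0$. Their $j$-th coordinates thus form an interval, which is covered by $M$ intervals of length $2s_1$. This holds for every $j$, so

$$
a\le2\sqrt d\,M\big(\varrho+5\sqrt{La\varrho}\big).
$$

If $a\ge\varrho$, the bracket is at most $6\sqrt{La\varrho}$. So in every case $a\le144LdM^2\varrho$, and hence $s_1\le s_2$.

The first part of (8) now follows from (10). The second follows from $P_{\mathcal I}w_0\in Y_{\mathcal I}(s_1)$ and $\|P(w-w_0)\|\le s_1$.

**Step 3: covering $Z(s)$.**

Put $s_3=1000L^2dMs$, and suppose first that $s_3\le r/(4\sqrt d)$. By the second part of (8), $PZ(s)$ is covered by $M$ balls of radius $2s_2$.

Let $w,\tilde w\in Z(s)$ project into the same ball. Both lie in $\Psi(B(p+2LPw,s_3))$, because $s+8Ls_2\le s_3$. The first part of (8), applied at scale $s_3$, gives $\|w-\tilde w\|\le(120LdM)^3s$. So $M$ sets of this diameter cover $Z(s)$.

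Now suppose $s_3>r/(4\sqrt d)$. Since $Z(s)\subseteq B(0,R(1+s))$ and $1/r\le R$,

$$
\operatorname{diam}Z(s)\le2R(1+1/s)\,s\le10^4d^{3/2}M(LR)^2s .
$$

The two cases give $\kappa\le\lceil(120LRdM)^3\rceil$. Since $240LRd^3\le H^3/2$, Step 1 completes the proof. $\square$

## Appendix C. Proof of Proposition 5

The use of a Lipschitz parametrization to prove generic properties follows [22]. The passage from negative curvature to an unstable eigenvalue is modeled on [12, 14]. Here the iteration map may be differentiable at the stationary pair without being differentiable nearby, so we cannot use the stable manifold theorem.

**Step 1: generic data and part (a).**

Let $\Pi=\operatorname{prox}_h$. The stationary pairs for $p$ are the pairs $(\Pi(y),\lambda)$ with $\Phi(y,\lambda)=p$, where

$$
\Phi(y,\lambda)=\big(\nabla F(\Pi(y))+y-\Pi(y)+A^\top\lambda,\ -A\Pi(y)\big).
$$

We use three facts from [23]. Lipschitz maps are differentiable almost everywhere. A Lipschitz map from $\mathbb R^d$ to itself sends null sets to null sets. It also sends the set where its derivative is singular to a null set.

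Hence, for almost every $p$ and every $(y^*,\lambda^*)\in\Phi^{-1}(p)$, the maps $\Pi$, $\nabla f\circ\Pi$ and $\nabla g\circ\Pi$ are differentiable at $y^*$, and $\Phi'(y^*,\lambda^*)$ is invertible. Fix such a point, and let $x^*=\Pi(y^*)$.

Let $w$ be near $w^*$. We may assume that its residual is small, since (a) is otherwise immediate. Choose $z\in\partial h(x)$ attaining the distance in $\operatorname{res}(w)$, and put $y=x+z$. Then $y$ is near $y^*$ and $\|\Phi(y,\lambda)-p\|\le\operatorname{res}(w)$. Invertibility of $\Phi'$ and the bound $\|x-x^*\|\le\|y-y^*\|$ give (a).

**Step 2: a second-order form.**

The map $\Pi$ is the gradient of a convex function, so $\Pi'=\Pi'(y^*)$ is symmetric and positive semidefinite. Let $E$ be its range and $P_E$ the projector onto $E$. For a matrix $C$, write $C_E=P_EC|_E$.

By (A1), the derivatives of $\nabla f\circ\Pi$ and $\nabla g\circ\Pi$ vanish on $\ker\Pi'$. They therefore equal $B_f\Pi'$ and $B_g\Pi'$ for linear maps $B_f,B_g:E\to\mathbb R^n$. On $E$, define

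$$
W_f=P_EB_f+(\Pi'_E)^{-1}-I,\qquad W_g=P_EB_g,\qquad W=W_f+W_g .
$$

Let $C\succ LI$ be symmetric and $\theta\in\{0,1\}$. The map $\mathcal R_{C,\theta}=(C+\nabla f+\theta\nabla g+\partial h)^{-1}$ is the gradient of the conjugate of a strongly convex function, and so it is Lipschitz. It equals $\Pi\circ\Theta^{-1}$, where

$$\Theta(y)=(C+\nabla f+\theta\nabla g)(\Pi(y))+y-\Pi(y).$$

The inverse of $\Theta$ is $u\mapsto x+u-(C+\nabla f+\theta\nabla g)(x)$ with $x=\mathcal R_{C,\theta}(u)$. Thus $\Theta$ is a bi-Lipschitz bijection that is differentiable at $y^*$, and $\Theta^{-1}$ is differentiable at $\Theta(y^*)$. Since $P_E\Theta'=(C_E+W_f+\theta W_g)\Pi'$, the chain rule gives, at $\Theta(y^*)$,

$$
\mathcal R_{C,\theta}'=(C_E+W_f+\theta W_g)^{-1}P_E,\qquad(\nabla g\circ\mathcal R_{C,\theta})'=B_g\mathcal R'_{C,\theta}. \tag{11}
$$

The first of these matrices is symmetric and positive semidefinite. Consequently $W_f$ and $W_g$ are symmetric, and $C_E+W_f\succ0$.

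The form $W$ is nondegenerate on $E_0=E\cap\ker A$. Otherwise $Wa+P_EA^\top\mu=0$ for some nonzero $a\in E_0$ and some $\mu$. Then $y=(\Pi'_E)^{-1}a-(I-P_E)(B_fa+B_ga+A^\top\mu)$ is nonzero, and $(y,\mu)\in\ker\Phi'$, a contradiction.

Suppose that $W$ is positive definite on $E_0$. By Finsler's lemma, $W+t(A^\top A)_E\succ0$ for some $t>0$. Take $c>L$ and consider the envelope

$$\phi(u)=\min_x\big\{\mathbb L_t(x,\lambda^*)+\tfrac c2\|x-u\|^2\big\}.$$

We have $\phi(x^*)=\mathbb L_t(w^*)$ and $\nabla\phi(x^*)=0$. By (11) with $C=cI+tA^\top A$ and $\theta=1$, the derivative of $\nabla\phi$ at $x^*$ is

$$cI-c^2\big(cI+W+t(A^\top A)_E\big)^{-1}P_E\succ0 .$$

So $\phi$ grows quadratically near $x^*$. Since $\mathbb L_t(\cdot,\lambda^*)\ge\phi$, the point $x^*$ is a strong local minimizer.

Under the hypothesis of (b), it follows that $\langle Wa_0,a_0\rangle<0$ for some $a_0\in E_0$.

**Step 3: an unstable direction that the noise reaches.**

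Let $C=\rho(Q+A^\top A)$ and $\mathcal R=\mathcal R_{C,0}$. Define

$$
\begin{aligned}
U(w)&=\big(\rho Qx-\nabla g(x)+v-A^\top\lambda+\rho A^\top b,\ \lambda\big),\\
\Gamma(u,\lambda)&=\big(\mathcal R(u),\ \lambda+\rho(A\mathcal R(u)-b)\big).
\end{aligned}
$$

By (3), $S_\xi(w)=\Gamma(U(w)+(\xi,0))$. The map $U\circ\Gamma$ fixes $U(w^*)=(\Theta(y^*),\lambda^*)$. By (11), it is differentiable there, with derivative

$$
\mathcal J(u,\mu)=(\rho Qa-B_ga-A^\top\mu^+,\ \mu^+),\qquad a=\mathcal R'u,\quad\mu^+=\mu+\rho Aa .
$$

For $\alpha>1$, consider the symmetric operator

$$
\mathcal N(\alpha)=\rho(\alpha-1)Q_E+\alpha W_f+W_g+\frac{\rho\alpha^2}{\alpha-1}(A^\top A)_E .
$$

For $\alpha$ near 1, its quadratic form is negative at $a_0$. For large $\alpha$ it is positive definite, because $\rho Q_E+W_f\succ0$. Hence $\mathcal N(\alpha)a=0$ for some $\alpha>1$ and some nonzero $a\in E$.

Put $\mu=\rho Aa/(\alpha-1)$ and $u=\alpha^{-1}(\rho Qa-B_ga)-A^\top\mu$. The equation $\mathcal N(\alpha)a=0$ says that $\mathcal R'u=a$. Thus $\mathcal J(u,\mu)=\alpha(u,\mu)$.

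Let $\pi$ be the spectral projection of $\mathcal J$ for the eigenvalues of modulus greater than one. The second component of $\mathcal J(0,\mu)$ is always $\mu$, so a left eigenvector for $\alpha$ has a nonzero first component. Such an eigenvector annihilates $\ker\pi$. The map $\xi\mapsto\pi(\xi,0)$ is therefore nonzero.

**Step 4: escape.**

Choose a norm with $\|z\|_*=\max\{\|\pi z\|_*,\|z-\pi z\|_*\}$, and numbers $1<\alpha_2<\bar\alpha<\alpha_1$, such that

$$\|\mathcal J\pi z\|_*\ge\alpha_1\|\pi z\|_*,\qquad\|\mathcal J(z-\pi z)\|_*\le\alpha_2\|z-\pi z\|_*.$$

Write $z'=U(\Gamma(U(w^*)+z))-U(w^*)=\mathcal Jz+o(\|z\|)$. For each fixed $\vartheta\in(0,1]$, all sufficiently small $z$ then satisfy

$$
\|\pi z\|_*\ge\vartheta\|z\|_*\ \Longrightarrow\ \|\pi z'\|_*\ge\bar\alpha\|\pi z\|_*\ \text{ and }\ \|\pi z'\|_*\ge\vartheta\|z'\|_* . \tag{12}
$$

Let $\xi^k$ be the noise at iteration $k$, taken as zero for an unperturbed update. Put $z^k=U(w^k)+(\xi^k,0)-U(w^*)$, so that $(z^k)'=U(w^{k+1})-U(w^*)$.

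Call an index $j$ *good* if the perturbed update with threshold $\delta_j$ never occurs, or if it occurs at a time $k$ with $\|\pi z^k\|_*\ge c_0\delta_j$. The noise is uniform on a ball, and $\xi\mapsto\pi(\xi,0)$ is nonzero. So, for a small fixed $c_0>0$, each $j$ is good with conditional probability at least $1/2$ given the earlier noise. Almost surely, infinitely many $j$ are good.

Suppose that this happens and that $w^k\to w^*$. Then $\omega(w^k)\to0$, every perturbed update occurs, and $z^k\to0$. Apply part (a) and Prop. 1(b) to $S(w^k)$. Since $U$ is Lipschitz, there is $c_1$ such that

$$
\|U(w^k)-U(w^*)\|_*\le c_1\omega(w^k)\qquad\text{for large }k. \tag{13}
$$

At perturbed updates we therefore have $\|z^k\|_*\le c_2\delta_j$ for a constant $c_2$. Put $\vartheta=\min\{1,c_0/c_2\}$. Take a good $j$, occurring at time $k$, so large that $c_1\delta_{j+1}<c_0\delta_j$ and that (12) and (13) apply from time $k$ on.

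The vector $z^k$ satisfies the hypothesis of (12). By (12) and (13),
$$\omega(w^{k+1})\ge c_0\delta_j/c_1>\delta_{j+1}.$$
So the next update is unperturbed, and $z^{k+1}=(z^k)'$. By induction, no later update is perturbed, and $\|\pi z^{k+i}\|_*\ge\bar\alpha^{\,i}c_0\delta_j$ for all $i$. This contradicts $z^k\to0$ and proves (b). $\square$
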